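# Minimax Generalization Bounds for SGLD via a Subsampled Chain Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Negrea, Haghifam, Dziugaite, Khisti and Roy (2019) bounded the expected generalization error of Stochastic Gradient Langevin Dynamics (SGLD) in terms of the incoherence of the training gradients, with no condition on smoothness or on the learning rate. We improve their bound under the same hypotheses and show that the improvement is optimal. Let $p$ be the fraction of the sample in a minibatch, and let $A$ be the accumulated incoherence in units of the injected noise. For bounded losses, their rate $\sqrt{pA}$ becomes $pA/\log(1+\sqrt A)$. If a gradient step expands distances by a factor of at most $1+\kappa$, with $\kappa\le1$, the rate improves further to $p\kappa A/\log(1+\kappa\sqrt A)$. For constant schedules, we determine the worst-case error up to universal constants for every sample size, batch size, horizon, $A$ and $\kappa$. We also determine the worst case for subgaussian losses, which has a different order. The main tool is a chain rule for subsampled processes in which the sampling rate multiplies the bound, instead of appearing under a square root.

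## 1 Introduction

SGLD [1] adds Gaussian noise to each step of stochastic gradient descent. The noise limits what the iterates reveal about the training sample, and by the work of Russo and Zou [2] and Xu and Raginsky [3], this limits the generalization error. Pensia, Jog and Loh [4] and Bu, Zou and Veeravalli [5] measured this information one step at a time using Lipschitz constants. Negrea et al. [6, Thm. 3.1] replaced those constants by the *incoherence* of the gradients, which in their experiments is smaller by several orders of magnitude.

To describe their result, take $n$ examples, batch size $b$, learning rates $\eta_t$ and inverse temperatures $\beta_t$. Let $\hat\Sigma_t$ be the covariance of the training gradients at step $t$, and set
$$
p=\frac bn,\qquad A=\frac1{2b^2}\sum_{t=1}^T\beta_t\eta_t\,\mathbb E\operatorname{tr}\hat\Sigma_t. \tag{1}
$$
The bound of [6] has order $\sqrt{pA}$. For constant schedules, they also obtain $p\sqrt{TA}$, which is better during the first epoch. With full batches, their bound has order $n^{-1}(\sum_t\beta_t\eta_t\mathbb E\operatorname{tr}\hat\Sigma_t)^{1/2}$. For any batch size this expression is of order $p\sqrt A$, which we call the *full-batch rate*. Minibatches thus cost a factor $\sqrt{n/b}$ in their analysis.

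Later work either keeps this factor or adds hypotheses. Haghifam et al. [7] weight each full-batch step by the error of a membership test, and Rodríguez-Gálvez et al. [8] extend this to SGLD. Wang, Gao and Calmon [9] use properties of additive noise channels. Like [6], the analyses in [8, 9] condition on the minibatch schedule, which is the source of the factor $\sqrt{n/b}$. Luo, Bei and Li [10] obtain a term of order $1/(nb)$, but it involves maximal gradient norms, and the empirical risk is multiplied by a constant larger than one.

The stability analyses of Mou et al. [11], Li, Luo and Qiao [12] and Banerjee et al. [13] average over the minibatches and reach a $1/n$ rate. They need the noise to dominate the largest gradient or gradient discrepancy, and [11] charges order $1/n$ for each step at which this fails. Time-uniform bounds are available under dissipativity [14] or in continuous time [15], and are not comparable with the bounds considered here.

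These results leave open how large the error can be when only the incoherence is controlled. We show that neither $\sqrt{pA}$ nor $p\sqrt A$ is the answer. For bounded losses, until the trivial bound $\min\{1,pT\}$ takes over, the worst case has order
$$
p\sqrt A+\frac{pA}{\log(e+A)}.
$$
The second term is the *square* of the rate in [6], divided by a logarithm. We also show how this term disappears as the negative curvature of the surrogate loss tends to zero.

### 1.1 Contributions

- We prove a chain rule for subsampled processes (Proposition 2.1). It bounds the generalization error of any minibatch algorithm through the information that each update carries about one member of its own minibatch (Theorem 2.2).
- We improve the rates of [6, Thm. 3.1] for both bounded and subgaussian losses, without adding a hypothesis (Theorem 3.1).
- We show that the excess over the full-batch rate requires both expansive gradient steps and gradient discrepancies larger than the noise (Theorem 3.2).
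- We prove matching lower bounds for the last iterate (Theorem 4.1).

### 1.2 Preliminaries

Let $S=(Z_1,\dots,Z_n)\sim\mathcal D^n$ with $n\ge2$. A loss $\ell(z,w)$ has risk $R_{\mathcal D}(w)=\mathbb E\ell(Z,w)$ and empirical risk $\hat R_S(w)=\frac1n\sum_i\ell(Z_i,w)$. Training may use a different, surrogate loss $\tilde\ell$. For an algorithm with output $W_T$, write
$$
\mathrm{gen}=\mathbb E\big[R_{\mathcal D}(W_T)-\hat R_S(W_T)\big].
$$
The loss is $\sigma$-subgaussian if $\mathbb E e^{\lambda(\ell(Z,w)-R_{\mathcal D}(w))}\le e^{\lambda^2\sigma^2/2}$ for all $w$ and $\lambda$. All spaces are standard Borel, and total variation (TV) takes values in $[0,1]$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

Define
$$
h(u)=(1+u)\log(1+u)-u,\qquad \omega(y)=\frac{y}{\log(1+y)},\qquad \omega(0)=1,
$$
and let $\psi$ be the inverse of $h$ on $[0,\infty)$. The function $\omega$ is increasing, and $\omega(cy)\le c\,\omega(y)$ for $c\ge1$. As $x\to\infty$, $\psi(x)\sim x/\log x$. The inequalities $\frac u2\log(1+u)\le h(u)\le \frac{u^2}2$ for $u\ge0$ give
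$$
\psi(y^2/2)\le y\,\omega(y). \tag{2}
$$

## 2 Methods

Following [6], we compare the algorithm with a data-dependent prior that does not see one example. Let $J$ be uniform on $[n]$ and independent of the data and the algorithm. Let $Q$ be the law of $(S,J,W_0,\dots,W_T)$. A *leave-one-out prior* is a law $P$ for the same variables, with the same marginal for $(S,J,W_0)$, under which the iterates are generated without using $Z_J$.

Put $f=R_{\mathcal D}(W_T)-\ell(Z_J,W_T)$. Then
$$
\mathbb E_Qf=\mathrm{gen},\qquad \mathbb E_Pf=0. \tag{3}
$$
If $\ell$ is $\sigma$-subgaussian, so is $f$ under $P$. If $\ell\in[0,1]$, then $|f|\le1$, and $|\mathrm{gen}|$ is at most twice the total variation between the two laws of $(S,J,W_T)$.

Unlike [6], we do not condition on the minibatches. Each transition of $Q$ is then a mixture that puts weight $1-p$ on the corresponding transition of $P$. This mixture structure also underlies [11–13] and privacy amplification by subsampling [16]. Mahloujifar et al. [17] use it to bound total variation for Gaussian steps of bounded sensitivity. Here we need a composition rule that uses only expected divergences along the actual training run.

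### 2.1 Decomposing Divergences for Subsampled Processes

**Proposition 2.1 (Subsampled chain rule).** *Let $Q$ and $P$ be laws of a sequence $X_0,\dots,X_T$ with the same initial law. Suppose that their history-dependent transition kernels satisfy $Q_t=(1-p)P_t+pR_t$, for probability kernels $R_t$ and some $p\in(0,1]$.*

*(a) If $D=\sum_t\mathbb E_Q\mathrm{KL}(R_t\|P_t)$ is finite, then $Q\ll P$ and*
$$
\mathbb E_P\,h\Big(\frac2p\Big|\frac{dQ}{dP}-1\Big|\Big)\le4D,\qquad \mathrm{TV}(Q,P)\le\frac p4\,\psi(4D).
$$

*(b) If $p<1$, then*
$$
\mathrm{TV}(Q,P)\le\frac p{1-p}\,\psi\Big(\sum_t\mathbb E_Q\mathrm{KL}(R_t\|Q_t)\Big).
$$

The proof is in Appendix A. For comparison, convexity and the ordinary chain rule give $\mathrm{KL}(Q\|P)\le pD$, and hence only $\mathrm{TV}(Q,P)\lesssim\sqrt{pD}$.

### 2.2 A Generalization Bound Based on Minibatch Information

A *minibatch algorithm* starts from $W_0$ independent of $S$. At step $t$ it draws a fresh uniform $b$-subset $K_t\subset[n]$, and then draws $W_t$ from a kernel that depends on $W_{0:t-1}$ and $(Z_j)_{j\in K_t}$. Let $J_t$ be a uniformly chosen element of $K_t$.

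**Theorem 2.2 (Minibatch information bound).** *If $b<n$ and $\ell\in[0,1]$, every minibatch algorithm satisfies*
$$
|\mathrm{gen}|\le\frac{2b}{n-b}\;\psi\Big(\sum_{t=1}^TI(J_t;W_t\mid W_{0:t-1},S)\Big).
$$

*Proof.* Let $P_t$ and $R_t$ be the transition kernels obtained by conditioning on $J\notin K_t$ and on $J\in K_t$, respectively. The kernels $P_t$ define a leave-one-out prior, and $Q_t=(1-p)P_t+pR_t$.

The index $J_t$ is uniform on $[n]$ and independent of $(S,W_{0:t-1})$. Given $J_t=i$, the minibatch is uniform among those containing $i$. Hence $\mathbb E_Q\mathrm{KL}(R_t\|Q_t)=I(J_t;W_t\mid W_{0:t-1},S)$. Apply Proposition 2.1(b) with initial state $(S,J,W_0)$, and use (3). ∎

Blanc [18] showed that subsampling ensures generalization when each output takes few values. Theorem 2.2 allows arbitrary outputs and charges for the information they carry.

## 3 Generalization Bounds for Specific Algorithms

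### 3.1 Stochastic Gradient Langevin Dynamics

SGLD is the minibatch algorithm
$$
W_t=W_{t-1}-\frac{\eta_t}b\sum_{j\in K_t}\nabla\tilde\ell(Z_j,W_{t-1})+\nu_t\varepsilon_t,\qquad \nu_t=\sqrt{2\eta_t/\beta_t},
$$
where the $\varepsilon_t$ are independent standard Gaussian vectors in $\mathbb R^d$. In (1), $\hat\Sigma_t$ is the covariance of $\nabla\tilde\ell(Z_j,W_{t-1})$ over a uniform $j\in[n]$. We assume $0<A<\infty$.

Define the normalized gradients $x_{t,j}=\eta_t\nabla\tilde\ell(Z_j,W_{t-1})/(b\nu_t)$, and let $\bar x_t$ be their average over $j$. Then
$$
A=\sum_t\mathbb E\,\frac1n\sum_j\|x_{t,j}-\bar x_t\|^2.
$$

#### 3.1.1 A data-dependent prior for SGLD

For $b<n$, let $K_t'$ be a uniform $b$-subset of $[n]\setminus\{J\}$, and let $J_t'$ be uniform in $K_t'$. For $b=n$, let $J_t'$ be uniform on $[n]\setminus\{J\}$, and let $K_t'$ consist of $[n]\setminus\{J\}$ and a second copy of $J'_t$. These draws are independent across steps given $J$. The prior $P$ runs SGLD on the minibatches $K_t'$.

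Let $B_t$ be independent Bernoulli($p$) variables. Replacing one copy of $J_t'$ by $J$ whenever $B_t=1$ produces independent uniform minibatches $K_t$, whose law does not depend on $J$. With $X_t=W_t/\nu_t$ and $\nu_0=\nu_1$, the actual algorithm can therefore be written as
$$
X_t=\Phi_t(X_{t-1})+B_t\delta_t+\varepsilon_t,\qquad \delta_t=x_{t,J_t'}-x_{t,J}. \tag{4}
$$
Here $\Phi_t$ is the rescaled gradient step on $K_t'$. The prior is the same recursion without the term $B_t\delta_t$.

The pair $(J,J_t')$ is a uniform pair of distinct indices, independent of $(S,W_{t-1})$. Consequently
$$
\sum_t\mathbb E\|\delta_t\|^2=\frac{2n}{n-1}A\le4A. \tag{5}
$$

#### 3.1.2 Expected generalization error bounds for SGLD

**Theorem 3.1.** *Consider SGLD with any surrogate loss, batch size, learning rates and temperatures. If $\ell\in[0,1]$, then*
$$
|\mathrm{gen}|\le\frac{8pA}{\log(1+4\sqrt A)}. \tag{6}
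$$
*If moreover $b<n$, then*
$$
|\mathrm{gen}|\le\frac{2p}{1-p}\,\psi(A/2). \tag{7}
$$
*If $\ell$ is $\sigma$-subgaussian, then*
$$
|\mathrm{gen}|\le2\sigma\min\Big\{\frac{2pA}{\sqrt{\log(1+A)}},\ \sqrt{pA},\ p\sqrt{TA}\Big\}. \tag{8}
$$

The last two terms in (8) are the rates of [6]. We include them because each of the three terms is optimal in some regime.

*Proof.* **Bound (6).** Let $R_t$ be the kernel of (4) given $B_t=1$. Conditionally on $(K_t',J_t')$, the kernels $R_t$ and $P_t$ are Gaussians with identity covariance whose means differ by $\delta_t$. Joint convexity of relative entropy and (5) give $D\le2A$. Now (6) follows from Proposition 2.1(a), (2) and (3).

**Bound (7).** Fix $S$ and $W_{0:t-1}$. Draw $J_t$ uniformly from $[n]$, and independently draw a uniform $(b-1)$-subset $C$ of $[n]$. Put $J^*=J_t$ if $J_t\notin C$, and otherwise draw $J^*$ uniformly outside $C$. By symmetry, $J^*$ is uniform on $[n]$. Also, given $J_t$, the set $C\cup\{J^*\}$ is uniform among the $b$-sets containing $J_t$, so it can serve as $K_t$.

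The law of $\varepsilon_t-\sum_{j\in C}x_{t,j}-\bar x_t$ does not depend on $J_t$. Use it as the reference law in the variational upper bound on mutual information. Joint convexity gives
$$
I(J_t;W_t\mid W_{0:t-1},S)\le\tfrac12\mathbb E\|x_{t,J^*}-\bar x_t\|^2.
$$
The right sides sum to $A/2$, and Theorem 2.2 gives (7).

**Bound (8).** Let $V=\frac2p|dQ/dP-1|$. Then $|\mathrm{gen}|\le\frac p2\mathbb E_P[|f|V]$ by (3), and $\mathbb E_Ph(V)\le8A$ by Proposition 2.1(a). For $\lambda>0$, Young's inequality gives
$$
\lambda|f|V\le h(V)+e^{\lambda|f|}-1-\lambda|f|\le h(V)+2\cosh(\lambda f)-2.
$$
Therefore $\lambda\,\mathbb E_P[|f|V]\le8A+2(e^{\lambda^2\sigma^2/2}-1)$. Taking $\lambda=\sqrt{2\log(1+A)}/\sigma$ yields $|\mathrm{gen}|\le5\sigma pA/\sqrt{2\log(1+A)}$, which is at most the first term of (8).

For the other two terms we argue as in [6] and condition on $B_{1:T}$. The conditional law of $(S,J,W_{0:T})$ has divergence at most $\frac12\sum_tB_tc_t$ from $P$, where $c_t=\mathbb E[\|\delta_t\|^2\mid B_{1:t-1}]$. The Donsker–Varadhan inequality gives $|\mathrm{gen}|\le\sigma\mathbb E(\sum_tB_tc_t)^{1/2}$. By Jensen's inequality and (5), this is at most $2\sigma\sqrt{pA}$. It is also at most $\sigma p\sum_t\mathbb E\sqrt{c_t}\le2\sigma p\sqrt{TA}$. ∎

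### 3.2 SGLD with Limited Expansion or Small Discrepancies

Bound (6) has order $p\sqrt A\,\omega(\sqrt A)$, so it exceeds the full-batch rate by the factor $\omega(\sqrt A)$. Two properties of a problem reduce this factor.

Call the problem **$\kappa$-expansive** if, for all $z$ and $t$, the map $w\mapsto w-\eta_t\nabla\tilde\ell(z,w)$ is Lipschitz with constant $(1+\kappa)\nu_t/\nu_{t-1}$. The value $\kappa=\infty$ imposes no condition. For a constant schedule, one may take $\kappa=\eta\lambda$ if the Hessians of the surrogate have eigenvalues in $[-\lambda,2/\eta]$.

Next, let
$$
\pi=\frac{\sum_t\mathbb E\big[\|\delta_t\|^2\,\mathbf 1\{\|\delta_t\|>1\}\big]}{\sum_t\mathbb E\|\delta_t\|^2}\in[0,1].
$$
This is the share of the incoherence due to discrepancies that exceed the noise level.

**Theorem 3.2.** *If $\ell\in[0,1]$ and the problem is $\kappa$-expansive for some $\kappa\in[0,\infty]$, then*
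$$
|\mathrm{gen}|\lesssim\min\Big\{1,\ pT,\ p\sqrt A\;\omega\big(\min\{\kappa,\pi\}\sqrt A\big)\Big\}.
$$

The proof is in Appendix B.

**Remark 3.3.** The step-size conditions of [12, 13] force $\|\delta_t\|\le1$, so that $\pi=0$. For bounded losses, Theorem 3.2 therefore recovers their $1/n$ rate, expressed through the training covariance. It gives the same rate whenever $\min\{\kappa,\pi\}\lesssim A^{-1/2}$. In particular, convex $L$-smooth surrogates with a constant schedule and $\eta\le2/L$ attain the full-batch rate at every temperature and batch size, with no uniform bound on the gradients.

## 4 Matching Lower Bounds

Fix $n$, $b$, $T$ and a constant schedule $(\eta,\beta)$. Let $G(A,\kappa)$ be the supremum of $|\mathrm{gen}|$ over all dimensions, data distributions, initializations, $[0,1]$-valued losses and continuously differentiable surrogates for which the problem is $\kappa$-expansive and the incoherence (1) is at most $A$. Define $G_{\rm sg}(A)$ in the same way, with $\kappa=\infty$ and $1$-subgaussian losses.

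**Theorem 4.1 (Worst-case generalization error of SGLD).** *For all $n\ge2$, $1\le b\le n$, $T\ge1$, $\eta,\beta,A>0$ and $\kappa\in[0,\infty]$,*
$$
G(A,\kappa)\asymp\min\Big\{1,\ pT,\ p\sqrt A\;\omega\big(\min\{\kappa,1\}\sqrt A\big)\Big\}, \tag{9}
$$
$$
G_{\rm sg}(A)\asymp\min\Big\{\frac{pA}{\sqrt{\log(1+A)}},\ \sqrt{pA},\ p\sqrt{TA}\Big\}. \tag{10}
$$
*Moreover, if $A\to\infty$ with $T\ge A$ and $pA/\log A\to0$, then the right side of (7) is at most $(2+o(1))\,G(A,\infty)$.*

The upper bounds follow from Theorems 3.1 and 3.2, since the right sides of (9) and (10) are nondecreasing in $A$. The lower bounds are proved in Appendix C.

The table gives the resulting orders for $b=1$ and $T\ge n$.

| | $A=1$ | $A=\sqrt n$ | $A=n$ |
|---|---|---|---|
| Rate of [6] | $n^{-1/2}$ | $n^{-1/4}$ | $1$ |
| Worst case, subgaussian loss | $n^{-1}$ | $(n\log n)^{-1/2}$ | $(\log n)^{-1/2}$ |
| Worst case, bounded loss | $n^{-1}$ | $n^{-1/2}/\log n$ | $1/\log n$ |
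| Worst case, bounded loss, $\kappa=0$ | $n^{-1}$ | $n^{-3/4}$ | $n^{-1/2}$ |

The last two rows show that no bound of order $p\sqrt A$ can hold without a further hypothesis.

**Remark 4.2 (Scope).** The optimality in Theorem 4.1 is in the worst case over problems with given $A$ and $\kappa$. On a particular problem, bounds that use more information, such as the disintegrated bounds of [6–8], can be smaller. Our examples have high dimension, and the nonconvex ones have a large gradient component shared by all data points. The incoherence is insensitive to both features.

## A Proof of the Subsampled Chain Rule

In both parts we apply a convex function to a rescaled likelihood-ratio martingale and bound its increments, in the manner of von Bahr and Esseen [19]. We use the following observation. Let $F$ be convex and continuously differentiable, and let $L\ge0$. If
$$
|F'(U+Ls)-F'(U)|\le|\log(1+s)|\quad\text{for all }s>-1, \tag{11}
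$$
then integrating in $s$ from $0$ to $\Delta$ gives
$$
F(U+L\Delta)\le F(U)+F'(U)L\Delta+Lh(\Delta)\quad\text{for all }\Delta\ge-1. \tag{12}
$$

**Part (a).** Since $D<\infty$, we have $R_t\ll P_t$ on $Q$-almost every history. Redefine $R_t=P_t$ on the remaining histories, which does not change $Q$. Put
$$
\Delta_t=\frac{dR_t}{dP_t}-1,\qquad L_t=\prod_{r\le t}(1+p\Delta_r),\qquad U_t=\frac{L_t-1}p.
$$
Then $L_t$ is the density of $Q$ with respect to $P$ up to time $t$, $U_0=0$, and $U_t=U_{t-1}+L_{t-1}\Delta_t$. Under $P$, given the past, $\Delta_t$ has mean zero and $h(\Delta_t)$ has mean $\mathrm{KL}(R_t\|P_t)$.

Take $F(u)=h(2|u|)/4$, so that $F''(u)=1/(1+2|u|)$. We verify (11) whenever $L=1+pU\ge0$.

- Suppose $U\ge0$. Then $L\le1+U$, so $U+Ls>-1$. Since $F''(u)\le1/(1+u)$ on $(-1,\infty)$, the left side of (11) is at most $|\log(1+\frac{Ls}{1+U})|\le|\log(1+s)|$.
- Suppose $U<0$. Then $L\le1$. The integral of $F''$ over an interval of length $y$ is largest when the interval is centered at zero, where it equals $\log(1+y)$. So the left side of (11) is at most $\log(1+|s|)\le|\log(1+s)|$.

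Taking conditional expectations in (12) and summing over $t$, we obtain
$$
\mathbb E_PF(U_T)\le\sum_t\mathbb E_P\big[L_{t-1}\mathrm{KL}(R_t\|P_t)\big]=D.
$$
This is the first claim. The second follows from Jensen's inequality, because $\mathrm{TV}(Q,P)=\frac p4\mathbb E_P[2|U_T|]$.

**Part (b).** Let $p'=p/(1-p)$ and $\Delta_t=dR_t/dQ_t-1$. Since $pR_t\le Q_t$, we have $-1\le\Delta_t\le1/p'$. Also $dP_t/dQ_t=1-p'\Delta_t$. Put
$$
L_t=\prod_{r\le t}(1-p'\Delta_r),\qquad U_t=\frac{1-L_t}{p'}.
$$
Now $L_T=dP/dQ$, and again $U_t=U_{t-1}+L_{t-1}\Delta_t$.

Take $F(u)=h(u_+)$. For $L=1-p'U\ge0$ and $-1\le\Delta\le1/p'$, we claim that
$$
F(U+L\Delta)\le F(U)+F'(U)L\Delta+h(\Delta).
$$

- Suppose $U\ge0$. Then $L\le1$. The function $F'(u)=\log(1+u_+)$ changes by at most $\log(1+y)$ over an interval of length $y$. So (11) holds, and (12) implies the claim.
- Suppose $U<0$. Then $F(U)=F'(U)=0$ and $U+L\Delta=\Delta+U(1-p'\Delta)\le\Delta$. So $F(U+L\Delta)\le F(\Delta)\le h(\Delta)$.

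Taking conditional expectations under $Q$ and summing gives $\mathbb E_Qh((U_T)_+)\le\sum_t\mathbb E_Q\mathrm{KL}(R_t\|Q_t)$. Since $\mathrm{TV}(Q,P)=p'\,\mathbb E_Q(U_T)_+$, Jensen's inequality completes the proof. ∎

## B Proof of Theorem 3.2

By (4), the algorithm and the prior can be coupled to agree unless some $B_t$ equals $1$. This gives $|\mathrm{gen}|\le2pT$, and $|\mathrm{gen}|\le1$ is immediate.

The third bound follows from (6) if $A<1$, and from $|\mathrm{gen}|\le1$ if $p\sqrt A>1$. We may therefore assume
$$
1\le\sqrt A\le1/p.
$$
We prove the bounds with $\pi$ and with $\kappa$ separately.

### B.1 The bound in terms of $\pi$

Let $\theta=\max\{\pi,A^{-1/2}\}$, which lies in $[p,1]$. With $R_t^\theta=(1-\theta)P_t+\theta R_t$, we have
$$
Q_t=(1-p/\theta)P_t+(p/\theta)R_t^\theta.
$$
Write $\mathcal N_\delta=\mathcal N(\delta,I_d)$. Convexity and the inequality $\mathrm{KL}\le\chi^2$ give
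$$
\mathrm{KL}\big((1-\theta)\mathcal N_0+\theta\mathcal N_\delta\,\big\|\,\mathcal N_0\big)\le\min\big\{\tfrac\theta2\|\delta\|^2,\ \theta^2(e^{\|\delta\|^2}-1)\big\}.
$$
Use the first term when $\|\delta\|>1$. Otherwise use the second, which is then at most $2\theta^2\|\delta\|^2$. By joint convexity and (5),
$$
\sum_t\mathbb E_Q\mathrm{KL}(R_t^\theta\|P_t)\le4A\,(\theta\pi/2+2\theta^2)\le10\theta^2A.
$$
Proposition 2.1(a), with sampling rate $p/\theta$, and (2) give $|\mathrm{gen}|\lesssim p\sqrt A\,\omega(\theta\sqrt A)$. Since $\theta\sqrt A=\max\{\pi\sqrt A,1\}$, this is $\lesssim p\sqrt A\,\omega(\pi\sqrt A)$.

### B.2 The bound in terms of $\kappa$

Since $\pi\le1$, we may assume $\kappa\le1$. Each $\Phi_t$ in (4) is $(1+\kappa)$-Lipschitz. The next lemma is a standard form of amplification by iteration [20, 21], which Altschuler and Talwar [22] combined with subsampling under a uniform gradient bound. We include its proof.

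**Lemma B.1.** *Let $M(x)$ be the law after $s$ steps of $V_t=\Phi_t(V_{t-1})+\varepsilon_t$ from $V_0=x$. Suppose the random maps $\Phi_t$ are $(1+\kappa)$-Lipschitz and independent of the noise, and that $\kappa s\le1$. Then*
$$
\mathrm{KL}(M(x)\|M(y))\le \frac{e^2\|x-y\|^2}{2s}.
$$

*Proof.* By joint convexity we may fix the maps. Let $V_0'=y$ and
$$
V_t'=\Phi_t(V'_{t-1})+u_t+\varepsilon_t,\qquad u_t=\frac{\Phi_t(V_{t-1})-\Phi_t(V'_{t-1})}{s-t+1}.
$$
By induction, $\|V_t-V_t'\|\le(1+\kappa)^t\frac{s-t}s\|x-y\|$. Hence $V'_s=V_s$ and $\|u_t\|\le e\|x-y\|/s$. Each $u_t$ is a function of $V'_{0:t-1}$, because the earlier noise vectors can be recovered recursively from that path. By the ordinary chain rule, the divergence of $V'$ from the uncontrolled path started at $y$ is $\frac12\sum_t\mathbb E\|u_t\|^2$. Data processing gives the result. ∎

We now group the steps into blocks and delay the effect of $Z_J$ by one block. The delayed process retains the mixture form required by Proposition 2.1.

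Let $s=\lfloor\min\{1/\kappa,\sqrt A\}\rfloor$, so that $s\ge1$, $\kappa s\le1$ and $ps\le1$. If $T<2s$, then $|\mathrm{gen}|\le2pT\le4p\sqrt A$ and we are done. Otherwise let $N=\lfloor T/s\rfloor$, and let block $k$ be $\mathcal I_k=\{(k-1)s+1,\dots,ks\}$ for $1\le k\le N$. We treat $(S,J)$ as part of the initial state throughout.

**The delayed process.** Put $Y_0=X_0$. For $k\ge1$, define $Y_k$ by starting at the actual iterate $X_{(k-1)s}$ and applying the prior updates $x\mapsto\Phi_t(x)+\varepsilon_t$ for $t\in\mathcal I_k$. Let $v_k=X_{ks}-Y_k$. The Lipschitz property gives
$$
\|v_k\|\le e\sum_{t\in\mathcal I_k}B_t\|\delta_t\|.
$$
The variables $(B_t-p)\|\delta_t\|$ are martingale differences. Splitting $B_t=(B_t-p)+p$ therefore yields
$$
\mathbb E\|v_k\|^2\le e^2(2p+2p^2s)\sum_{t\in\mathcal I_k}\mathbb E\|\delta_t\|^2\le4e^2p\sum_{t\in\mathcal I_k}\mathbb E\|\delta_t\|^2. \tag{13}
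$$

**Its transition kernels.** Let $M_k$ be the kernel of the prior across block $k$. Let $H_k$ be the event that $B_t=1$ for some $t\in\mathcal I_k$. Its probability $q=1-(1-p)^s$ lies in $[ps/2,ps]$. The sequence $Y_{0:k}$ does not use the variables $B_t$ of block $k$, so it is independent of $H_k$. Outside $H_k$ we have $v_k=0$. Thus, for $k\ge1$, the law of $Y_{k+1}$ given $Y_{0:k}$ is
$$
(1-q)\,M_{k+1}(Y_k)+q\,\mathbb E\big[M_{k+1}(Y_k+v_k)\mid Y_{0:k},H_k\big].
$$
The first transition is $M_1(Y_0)$, which has the same form with both components equal.

Apply Proposition 2.1(a), with sampling rate $q$, to $Y_{0:N}$ and the prior observed at the ends of blocks. By convexity, Lemma B.1, (13) and (5), the relevant divergence sum satisfies
$$
D\le\frac{e^2}{2sq}\sum_k\mathbb E\|v_k\|^2\le\frac{16e^4A}{s^2}.
$$

**Returning to the last iterate.** Fewer than $2s$ steps follow time $(N-1)s$. With probability at least $1-2ps$, all of them have $B_t=0$, and then $X_T$ is obtained from $Y_N$ by prior updates. By data processing and (2),
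$$
|\mathrm{gen}|\le4ps+\frac{ps}2\,\psi\Big(\frac{64e^4A}{s^2}\Big)\lesssim p\sqrt A\;\omega(\sqrt A/s).
$$
Finally $\sqrt A/s\le2\max\{\kappa\sqrt A,1\}$, so the right side is $\lesssim p\sqrt A\,\omega(\kappa\sqrt A)$. ∎

## C Proof of the Lower Bounds

Annamalai [23] showed, in the setting of differential privacy, that a nonconvex loss can store evidence from the whole run in the last iterate. Our examples do this subject to limits on both incoherence and expansion.

### C.1 Reduction to one dimension

Let $\varphi_t:\mathbb R\to\mathbb R$ be nondecreasing and $(1+\kappa)$-Lipschitz, and let $\mu_t\ge0$. With independent $g_t\sim\mathcal N(0,1)$ and $B_t\sim\mathrm{Bernoulli}(p)$, define
$$
Y_t=\varphi_t(Y_{t-1})+\mu_tB_t+g_t,\qquad Y^\circ_t=\varphi_t(Y^\circ_{t-1})+g_t,\qquad Y_0=Y_0^\circ=0.
$$
Monotonicity gives $Y_t\ge Y_t^\circ$. For a threshold $\theta$, put
$$
\alpha=\Pr(Y_T^\circ>\theta),\qquad \gamma=\Pr(Y_T^\circ\le\theta<Y_T)=\Pr(Y_T>\theta)-\alpha.
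$$

**Lemma C.1.** *Suppose $\sum_t\mu_t^2<A$. Suppose also that either $0<\kappa<\infty$, or $\kappa=0$ with every $\varphi_t$ the identity and $\mu_t$ constant. Then $G(A,\kappa)\ge\gamma$. If $\alpha<\alpha_0<1$, then $G_{\rm sg}(A)\gtrsim\gamma\sqrt{\log(1/\alpha_0)}$.*

*Proof.* Let $\mathcal D$ be uniform on $[d]$, let $W_0=0$, and write $\nu=\sqrt{2\eta/\beta}$. For continuous $v,m:\mathbb R\to\mathbb R$, take the surrogate
$$
\tilde\ell(z,w)=-\frac{\nu^2}\eta\Big(\sum_{k=1}^d\int_0^{w_k/\nu}v(x)\,dx+b\int_0^{w_z/\nu}m(x)\,dx\Big).
$$
The coordinates of $X_t=W_t/\nu$ satisfy
$$
X_{t,k}=X_{t-1,k}+v(X_{t-1,k})+m(X_{t-1,k})\,\#\{j\in K_t:Z_j=k\}+\varepsilon_{t,k}.
$$
The term $v$ is common to all examples, so the incoherence is at most $\sum_t\mathbb E\,m(X_{t-1,Z_1})^2$.

In the case $\kappa=0$, take $v=0$ and $m=\mu_1$, and set $H=0$ below. Otherwise, we make position encode time. Fix $\rho>0$ and $H>4\rho$. Let $\chi$ equal $1$ on $[-\rho,\rho]$, vanish outside $[-H/2,H/2]$, and be affine in between. Let $\bar y$ be the projection of $y$ onto $[-\rho,\rho]$. Set $v_t(y)=(\varphi_t(\bar y)-\bar y)\chi(y)$ and
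$$
v(x)=H+\sum_{t=1}^Tv_t\big(x-(t-1)H\big),\qquad m(x)=\sum_{t=1}^T\mu_t\,\chi\big(x-(t-1)H\big).
$$
Within distance $\rho$ of $(t-1)H$, the maps $x+v(x)$ and $x+v(x)+bm(x)$ have the slopes of $\varphi_t$. Elsewhere their slopes tend uniformly to $1$ as $H\to\infty$. The problem is therefore $\kappa$-expansive once $H$ is large enough, depending on $\rho$.

Consider the shifted coordinates $X_{t,k}-tH$ until they leave $[-\rho,\rho]$. If $Z_1$ occurs only once in $S$, coordinate $Z_1$ follows $Y$, with $B_t=\mathbf 1\{1\in K_t\}$. The coordinates absent from $S$ evolve independently and follow $Y^\circ$. The probability that $Y$ or $Y^\circ$ leaves $[-\rho,\rho]$ by time $T$ tends to zero as $\rho\to\infty$. The probability of a repeated value among $S$ and one test point tends to zero as $d\to\infty$. Since $0\le m\le\max_t\mu_t$, the incoherence is at most $\sum_t\mu_t^2+o(1)$, which is eventually less than $A$.

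Let $\Lambda(w)=\{k:w_k/\nu-TH>\theta\}$. For the loss $\ell(z,w)=\mathbf 1\{z\notin\Lambda(w)\}$, the generalization error tends to $\gamma$ as $d\to\infty$ and then $\rho\to\infty$. This proves the first claim.

For the second claim, let $\Lambda'(w)=\Lambda(w)$ if $|\Lambda(w)|\le\alpha_0d$, and let $\Lambda'(w)=\emptyset$ otherwise. Take
$$
\ell(z,w)=-c\sqrt{\log(1/\alpha_0)}\;\mathbf 1\{z\in\Lambda'(w)\}.
$$
For every $w$ we have $\mathbb E\exp(\ell(Z,w)^2/c^2)\le2$. This implies that the centered loss is subgaussian with parameter a universal multiple of $c$ [24, Prop. 2.5.2 and Lemma 2.6.8]. A universal choice of $c$ thus makes the loss $1$-subgaussian.

For large $\rho$, each coordinate absent from $S$ belongs to $\Lambda(W_T)$ with probability less than $\alpha_0$. By the law of large numbers, $\Lambda'(W_T)=\Lambda(W_T)$ with probability tending to one as $d\to\infty$. The generalization error therefore tends to $c\gamma\sqrt{\log(1/\alpha_0)}$. ∎

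**Preserving a decision.** Two of our examples act only up to a time $T_0\le T$. For $t>T_0$ they use $\mu_t=0$ and $\varphi_t(x)=\theta+(1+\kappa)(x-\theta)$. Unrolling the recursion gives
$$
(1+\kappa)^{-(T-T_0)}(Y_T-\theta)=Y_{T_0}-\theta+\zeta. \tag{14}
$$
Here $\zeta$ is a centered Gaussian, independent of the first $T_0$ steps, with variance at most $\sum_{r\ge1}(1+\kappa)^{-2r}\le1/(2\kappa)$. The same identity holds for $Y^\circ$ with the same $\zeta$.

### C.2 A linear surrogate

Take $\varphi_t$ to be the identity, $\mu_t^2=A/(2T)$ and $\theta=0$. With $N\sim\mathrm{Binomial}(T,p)$, we have $\gamma\gtrsim\mathbb E\min\{1,\sqrt A\,N/T\}$. By the Paley–Zygmund inequality, $N\ge\max\{1,pT/2\}$ with probability $\gtrsim\min\{1,pT\}$. Hence, for every $\kappa\ge0$,
$$
G(A,\kappa)\gtrsim\min\{1,\ pT,\ p\sqrt A\}. \tag{15}
$$
This proves (9) when $\min\{\kappa,1\}\sqrt A$ is at most a universal constant. Since $[0,1]$-valued losses are $1$-subgaussian, it also proves (10) when $A$ is at most a universal constant.

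### C.3 A periodic surrogate

The quantity $G(A,\kappa)$ is nondecreasing in $\kappa$. To finish (9), it therefore suffices to treat $0<\kappa\le1$ with $y=\kappa\sqrt A$ larger than a universal constant. Set
$$
\tau^2=\frac{192\log y}\kappa,\qquad T_0=\min\Big\{T,\Big\lfloor\frac A{17\tau^2}\Big\rfloor\Big\},\qquad\theta=2\tau.
$$
For large $y$ we have $T_0\ge1$ and $\kappa T_0\le y^2$.

For $t\le T_0$, let $\mu_t=4\tau$, so that $\sum_t\mu_t^2<A$. Let $\varphi_t(x)-x$ be the $4\tau$-periodic function equal to $-\kappa x$ on $[-\tau,\tau]$ and to $\kappa(x-2\tau)$ on $[\tau,3\tau]$. The slopes of $\varphi_t$ are $1\pm\kappa$. Each visit to the example shifts the process by one period.

Let $O_t=(1-\kappa)O_{t-1}+g_t$ with $O_0=0$, and let $E$ be the event that $\max_{t\le T_0}|O_t|\le\tau$. To bound $\Pr(E^c)$, split the first $T_0$ steps into at most $2y^2$ windows of length at most $2/\kappa$. The value of $O$ just before a window has variance at most $1/\kappa$. By summation by parts, $|O_t|$ within the window is at most the absolute value of that starting value, plus twice the largest absolute partial sum of the window's noise. The Gaussian tail and maximal inequalities give
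$$
\Pr(E^c)\le2y^2\big(2e^{-\kappa\tau^2/8}+2e^{-\kappa\tau^2/64}\big)\le\frac8y\le\frac12.
$$

On $E$, induction shows that $Y_t^\circ=O_t$ and $Y_t=O_t+4\tau\sum_{r\le t}B_r$ for $t\le T_0$. If in addition $B_t=1$ for some $t\le T_0$, then $Y^\circ_{T_0}\le\theta-\tau$ and $Y_{T_0}\ge\theta+\tau$. In (14), $|\zeta|<\tau$ with probability at least $1/2$. These three events are independent, so
$$
\gamma\ge\tfrac14\big(1-(1-p)^{T_0}\big)\gtrsim\min\Big\{1,\ pT,\ \frac{p\kappa A}{\log(1+\kappa\sqrt A)}\Big\}.
$$
Lemma C.1 completes the proof of (9).

### C.4 A threshold surrogate

Let $\tau\ge2$, $\mu>0$ and $1\le T_0\le T$. For $t\le T_0$, take
$$
\mu_t=\mu,\qquad\varphi_t(x)=\kappa\min\{1,(x-\tau)_+\}.
$$
Put $\theta=\tau+\frac12$, use (14) after time $T_0$, and let $\kappa\to\infty$.

If $g_t\le\tau$ for all $t\le T_0$, then $Y^\circ_{T_0}\le\tau$. If $B_t=1$ and $g_t\ge\tau+1-\mu$ for some $t\le T_0$, then $Y_t\ge\tau+1$. In that case $Y$ stays at or above $\tau+1$ until time $T_0$, outside an event whose probability vanishes as $\kappa\to\infty$. Also $\zeta\to0$ in probability. Writing $r=\Pr(g_1\ge\tau+1-\mu\mid g_1\le\tau)$ and $\xi=\frac12T_0e^{-\tau^2/2}$, we obtain
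$$
\limsup_{\kappa\to\infty}\alpha\le\xi,\qquad\liminf_{\kappa\to\infty}\gamma\ge(1-\xi)\big(1-(1-pr)^{T_0}\big). \tag{16}
$$

**Proof of (10).** By (15), we may assume that $A$ exceeds a large universal constant. Choose
$$
T_0=\Big\lfloor\min\Big\{T,\ \frac1p,\ \frac A{20\log A}\Big\}\Big\rfloor,\qquad\tau^2=\frac A{5T_0},\qquad\mu=\tau+1.
$$
Then $\tau^2\ge4\log A\ge4\log T_0$, $T_0\mu^2\le4A/5$ and $r\ge1/3$. With $\alpha_0=e^{-\tau^2/4}$, we have $\xi\le\alpha_0/2$. Since $pT_0\le1$, (16) gives $\alpha<\alpha_0$ and $\gamma\gtrsim pT_0$ for large $\kappa$. By Lemma C.1,
$$
G_{\rm sg}(A)\gtrsim\tau pT_0\asymp p\sqrt{AT_0}\asymp\min\Big\{p\sqrt{TA},\ \sqrt{pA},\ \frac{pA}{\sqrt{\log A}}\Big\}.
$$

**The constant in (7).** Let $A\to\infty$ with $T\ge A$ and $pA/\log A\to0$. Choose
$$
\tau=\sqrt{2\log A},\qquad \mu=\tau+1+\sqrt\tau,\qquad T_0=\lceil A/\mu^2\rceil-1.
$$
Then $T_0\mu^2<A$, $T_0\sim A/(2\log A)$, $\xi\to0$, $r\to1$ and $pT_0\to0$. By (16) and Lemma C.1,
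$$
G(A,\infty)\ge(1-o(1))\,\frac{pA}{2\log A}.
$$
In this regime $p\to0$, so the right side of (7) equals $(1+o(1))\,pA/\log A$. This completes the proof of Theorem 4.1. ∎
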